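# The Price of Having to Forget: a size dichotomy for preserving answer sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** When atoms must be forgotten from an answer set program and strong persistence is out of reach, the answer sets can still be preserved. Gonçalves, Knorr, Leite and Woltran introduced a class of operators, $\mathsf F_{\sf M}$, that does so, and asked whether it can work modularly. We answer this negatively and locate the exact boundary. Fix a propositional program $P$ and a set of atoms $V$, and add a program $R$ of size $n$ that does not mention $V$. We seek an extended program, without auxiliary atoms, whose answer sets are those of $P\cup R$ with $V$ removed. If $V$ can be forgotten from $P$ with strong persistence, a change of constant size suffices. In every other case we prove, without complexity assumptions, that the worst-case size is superpolynomial in $n$. It is exponential if the result has to entail $R$, as it does under $\mathsf F_{\sf M}$. Both bounds already hold for one atom occurring in three rules. In the hard case, polynomial-size results that keep $R$ exist as Boolean circuits if and only if $\mathrm{NP}\subseteq\mathrm{P/poly}$. They exist as programs when positive recursion through the atoms of $P$ involves boundedly many atoms.

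## 1 Introduction

Forgetting in Answer Set Programming (ASP) has a known limit. *Strong persistence* **(SP)** (Knorr and Alferes 2014) asks that the result behave like the original program under every addition of rules over the remaining atoms. It is unattainable exactly when a criterion called $\Omega$ holds (Gonçalves et al. 2016).

For that situation, Gonçalves et al. (2017) studied three classes of operators. The classes $\mathsf F_{\sf SP}$ and $\mathsf F_{\sf R}$ need to touch only the rules that mention the forgotten atoms, but they may add or lose answer sets. The class $\mathsf F_{\sf M}$ preserves the answer sets, but it does not commute with adding rules. The authors found no computational reason to prefer one class, and left open whether $\mathsf F_{\sf M}$ can nevertheless be applied in a modular way.

Behind this lies a question about all operators. Suppose that an atom occurs in a few rules of a large program and has to go. What does it cost to keep the answer sets right? For clauses in classical logic, a few resolvents suffice.

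We show that in ASP the answer is governed by $\Omega$. Fix $P$ and $V$, and let the rest of the program, $R$, have size $n$. The worst-case size of the smallest extended program with the correct answer sets and no auxiliary atoms is as follows.

| | $\Omega$ fails for $\langle P,V\rangle$ | $\Omega$ holds for $\langle P,V\rangle$ |
|---|---|---|
| the result keeps $R$ | at most $n+O(1)$ | $2^{\Theta(n)}$ |
| the result is arbitrary | at most $n+O(1)$ | superpolynomial |

The left column is essentially known. The exponential bound applies to $\mathsf F_{\sf M}$, so inspecting more of the program does not make that class modular: small results do not exist. The superpolynomial bound assumes nothing about the operator except that it preserves answer sets. Its proof uses Ramsey theory and gives no useful rate of growth.

Earlier size results concern different sources of growth. Lang et al. (2003) give a conditional lower bound for forgetting many variables from a classical formula. Lifschitz and Razborov (2006) give one for translating programs into formulas. The syntactic operator of Berthold et al. (2019) may take time exponential in the rules that mention the forgotten atom, but is linear in the others. Modular forgetting has been developed for additions of facts and for modules with input-output interfaces (Gonçalves et al. 2019); see Gonçalves et al. (2023) for a survey. In our bounds, the forgotten atoms and all rules that mention them are fixed.

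After the background, we state the dichotomy and show what an instance satisfying $\Omega$ can express. We then devote one section to each lower bound and one to two possible ways around them.

## 2 Forgetting in ASP

**Logic programs.** Atoms come from a countably infinite supply. All programs and interpretations are finite. An *(extended) rule* $r$ has the form
$$H(r)\leftarrow B^+(r),\ \mathit{not}\,B^-(r),\ \mathit{not}\,\mathit{not}\,B^{--}(r),$$
where the four components are sets of atoms and the head is read disjunctively. A *program* is a set of such rules. It is *disjunction-free* if each head has at most one atom. We write $\mathcal A(P)$ for the atoms of $P$ and $|P|$ for its number of rules. Its *size* $\|P\|$ is $|P|$ plus the number of atom occurrences.

A pair $\langle X,Y\rangle$ with $X\subseteq Y$ *violates* $r$ if
$$B^+(r)\subseteq X,\qquad H(r)\cap X=\emptyset,\qquad B^{--}(r)\subseteq Y,\qquad B^-(r)\cap Y=\emptyset .$$
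The set $Y$ is a *model* of $P$ if $\langle Y,Y\rangle$ violates no rule of $P$. If $\langle X,Y\rangle$ also violates none, it is an *HT-model*, written $\langle X,Y\rangle\in\mathcal{HT}(P)$. If moreover $X\neq Y$, we call $X$ a *witness against $Y$ in $P$*. The *answer sets*, $\mathcal{AS}(P)$, are the models without a witness. The program $P$ *entails* $P'$ if $\mathcal{HT}(P)\subseteq\mathcal{HT}(P')$. For a family $\mathcal S$ of sets, $\mathcal S_{\parallel V}=\{S\setminus V\mid S\in\mathcal S\}$.

**Forgetting.** An *instance* $\langle P,V\rangle$ consists of a program and a finite set of atoms. Throughout, $U=\mathcal A(P)\setminus V$. A *context* is a program that mentions no atom of $V$. A *forgetting operator* $\mathsf f$ maps each instance to a program over $U$. The following properties range over all instances and contexts $R$.

- **(CP)** $\mathcal{AS}(\mathsf f(P,V))=\mathcal{AS}(P)_{\parallel V}$.
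- **(PP)** If $P$ entails $R$, then so does $\mathsf f(P,V)$.
- **(SI)** $\mathsf f(P\cup R,V)$ and $\mathsf f(P,V)\cup R$ have the same HT-models.
- **(sSP)** $\mathcal{AS}(\mathsf f(P,V)\cup R)\subseteq\mathcal{AS}(P\cup R)_{\parallel V}$.

Property **(SP)** is **(sSP)** with equality. The classes $\mathsf F_{\sf SP}$ and $\mathsf F_{\sf R}$ satisfy **(SI)**, while $\mathsf F_{\sf M}$ satisfies **(CP)**, **(PP)** and **(sSP)** (Gonçalves et al. 2017). The class $\mathsf F_{\sf SM}$ of Wang et al. (2013) satisfies **(CP)** and **(PP)**.

**Definition 1 (Gonçalves et al. 2016).** Let $Y\subseteq U$. A set $A\subseteq V$ is *relevant for $Y$* if $Y\cup A$ is a model of $P$ and no witness against it contains $Y$. Put
$$\mathcal M^{Y,A}=\{X\setminus V\mid\langle X,Y\cup A\rangle\in\mathcal{HT}(P)\},\qquad \mathcal R^Y=\{\mathcal M^{Y,A}\mid A\text{ is relevant for }Y\}.$$
The instance *satisfies $\Omega$* if some $\mathcal R^Y$ is non-empty and has no least element under inclusion.

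Note that $Y$ belongs to every member of $\mathcal R^Y$.

**Example 1.** Let $P_\star$ be the following program from Gonçalves et al. (2017), and let $V=\{p\}$.
$$a\leftarrow p\qquad\quad b\leftarrow\mathit{not}\,p\qquad\quad p\leftarrow\mathit{not}\,\mathit{not}\,p$$
The members of $\mathcal R^{\{a,b\}}$ are $\{\{a\},\{a,b\}\}$ and $\{\{b\},\{a,b\}\}$, so $\Omega$ holds. For every context $R$,
$$\mathcal{AS}(P_\star\cup R)_{\parallel V}=\mathcal{AS}(R\cup\{a\leftarrow\})\cup\mathcal{AS}(R\cup\{b\leftarrow\}).$$
Thus $P_\star$ acts as a *fork* in the sense of Aguado et al. (2019).

## 3 Rewritings and Patches

We distinguish results that may change everything from results that leave the context in place.

**Definition 2.** Fix $\langle P,V\rangle$ and a context $R$. A program $Q$ without atoms of $V$ is a *rewriting for $R$* if $\mathcal{AS}(Q)=\mathcal{AS}(P\cup R)_{\parallel V}$. It is a *patch for $R$* if $Q\cup R$ is a rewriting for $R$. Let $\mathrm{rew}(n)$ and $\mathrm{pat}(n)$ be the maxima, over contexts of size at most $n$, of the least size of a rewriting and of a patch, respectively.

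A patch may depend on all of $R$ and mention any of its atoms. We do not require that it be efficiently computable.

**Theorem 1.** *Fix an instance $\langle P,V\rangle$.*

*(a) If it does not satisfy $\Omega$, then $\mathrm{pat}(n)=O(1)$ and $\mathrm{rew}(n)\le n+O(1)$.*

*(b) If it satisfies $\Omega$, then $\mathrm{pat}(n)=2^{\Theta(n)}$.*

*(c) If it satisfies $\Omega$, then for every $k$ we have $\mathrm{rew}(n)\ge n^k$ for all sufficiently large $n$.*

Here and below, constants may depend on the instance. For operators, the theorem has the following consequence.

**Corollary 1.** *Let $\langle P,V\rangle$ satisfy $\Omega$ and let $\mathsf f$ satisfy **(CP)**. Then $\|\mathsf f(P\cup R,V)\|$ is not polynomially bounded in the size of the context $R$. If $\mathsf f$ also satisfies **(PP)** or **(sSP)**, the worst case is at least exponential. This includes all operators in $\mathsf F_{\sf M}$ and $\mathsf F_{\sf SM}$.*

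*Proof.* By **(CP)**, $Q=\mathsf f(P\cup R,V)$ is a rewriting. Under **(PP)**, $Q$ entails $R$, so it is also a patch. Under **(sSP)**, adding $R$ gives $\mathcal{AS}(Q\cup R)\subseteq\mathcal{AS}(P\cup R)_{\parallel V}$. Each set on the right is an answer set of $Q$ and a model of $R$, hence an answer set of $Q\cup R$. So $Q$ is again a patch. ∎

In contrast, by **(SI)** the results of $\mathsf F_{\sf SP}$ and $\mathsf F_{\sf R}$ can always be written in size $\|R\|+O(1)$.

The proofs use the following form of the reasoning behind $\Omega$.

**Lemma 1.** *Let $R$ be a context and $I\cap V=\emptyset$. Then $I\in\mathcal{AS}(P\cup R)_{\parallel V}$ if and only if $I$ is a model of $R$ and there is $\mathcal M\in\mathcal R^{I\cap U}$ such that no witness $X$ against $I$ in $R$ has $X\cap U\in\mathcal M$.*

*Proof.* Let $Y=I\cap U$ and $A\subseteq V$. The set $I\cup A$ is a model of $P\cup R$ exactly when $I$ is a model of $R$ and $Y\cup A$ is a model of $P$. Suppose so, and consider witnesses $X\cup A'$ against $I\cup A$, where $X\subseteq I$ and $A'\subseteq A$. One with $X=I$ exists exactly when $A$ is not relevant for $Y$. One with $X\ne I$ exists exactly when some witness $X$ against $I$ in $R$ has $X\cap U\in\mathcal M^{Y,A}$. ∎

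*Proof of the upper bounds in Theorem 1.* Suppose that $\Omega$ fails. Consider the pairs $\langle X,Y\rangle$ over $U$ such that $\mathcal R^Y\neq\emptyset$ and $X$ belongs to its least element. This set contains $\langle Y,Y\rangle$ whenever it contains $\langle X,Y\rangle$. It is therefore the set of HT-models, over $U$, of some program (Cabalar and Ferraris 2007). By Lemma 1, that one program is a patch for every context. This proves (a).

For any instance, take the rule $x\leftarrow\mathit{not}\,\mathit{not}\,x$ for each $x\in U\cup\mathcal A(R)$. Add one constraint excluding each subset of these atoms that is not in $\mathcal{AS}(P\cup R)_{\parallel V}$. This is a patch of size $2^{O(n)}$. ∎

## 4 What Criterion $\Omega$ Can Express

We show that every instance satisfying $\Omega$ can form a union, as $P_\star$ does. Fix such an instance, and a set $Y_0$ for which $\mathcal R^{Y_0}$ is non-empty and has no least element.

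**Lemma 2.** *There are families $\mathcal G_0,\mathcal G_1$ of subsets of $Y_0$ such that every member of $\mathcal R^{Y_0}$ meets $\mathcal G_0\cup\mathcal G_1$, while each $\mathcal G_i$ is disjoint from some member.*

*Proof.* Let $\mathcal M_0$ be a minimal member. As it is not least, there are a member $\mathcal M_1$ and a set $G\in\mathcal M_0\setminus\mathcal M_1$. Put $\mathcal G_0=2^{Y_0}\setminus\mathcal M_0$ and $\mathcal G_1=\{G\}$. Then $\mathcal M_i$ is disjoint from $\mathcal G_i$. The member $\mathcal M_0$ meets $\mathcal G_1$, and every other member meets $\mathcal G_0$ by minimality. ∎

Let $D$ and $W$ be disjoint sets of new atoms, called *data* and *work* atoms. Let $\varphi_0,\varphi_1$ be formulas in conjunctive normal form (CNF) over $D\cup W$. A *solution of $\varphi_i$ at $J\subseteq D$* is a set $S\subseteq W$ such that $J\cup S$ satisfies $\varphi_i$.

Take three more new atoms $s_0,s_1,w$, and put
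$$T=Y_0\cup W\cup\{s_0,s_1,w\}.$$
Let $\gamma_i$ be a fixed CNF over $Y_0$ whose models are the sets in $\mathcal G_i$. The context $R(\varphi_0,\varphi_1)$ uses the saturation technique of Eiter and Gottlob (1995). It contains the rules
$$d\leftarrow\mathit{not}\,\mathit{not}\,d\ \ (d\in D),\qquad s_0\vee s_1\leftarrow,\qquad w\leftarrow s_0,s_1,\qquad x\leftarrow w\ \ (x\in T).$$
For each $i$ and each clause of $\varphi_i\wedge\gamma_i$, with positive atoms $C^+$ and negated atoms $C^-$, it also contains
$$\{w\}\cup(C^+\setminus D)\ \leftarrow\ s_i,\ C^-,\ \mathit{not}\,(C^+\cap D).\tag{1}$$
Its size is linear in $|D|$, $|W|$ and the sizes of the two formulas.

**Proposition 1.** *Let $R=R(\varphi_0,\varphi_1)$ and $J\subseteq D$.*

*(i) $T\cup J$ is a model of $R$. The witnesses against it in $R$ are exactly the sets $J\cup S\cup G\cup\{s_i\}$, where $i\in\{0,1\}$, $S$ is a solution of $\varphi_i$ at $J$, and $G\in\mathcal G_i$.*

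*(ii) $T\cup J\in\mathcal{AS}(P\cup R)_{\parallel V}$ if and only if at least one of $\varphi_0,\varphi_1$ has no solution at $J$.*

*Proof.* The rules for data atoms hold classically, and every other rule has a head atom in $T$. So $T\cup J$ is a model.

A witness $X$ contains $J$. It does not contain $w$, since it would then contain $T$. Hence it contains exactly one $s_i$. For a set $X$ of this form, only the rules (1) for that $i$ can be violated, and such a rule is violated exactly when $X$ falsifies its clause. This proves (i).

The intersections of the witnesses with $U$ therefore form the union of those $\mathcal G_i$ for which $\varphi_i$ has a solution. Now (ii) follows from Lemmas 1 and 2. ∎

## 5 Keeping the Remaining Rules

A set $T\cup J$ must be rejected when both formulas have a solution, but each witness in $R$ describes a solution of only one of them. A patch has to check the other formula unaided. We let that check be a parity test, and finish with a standard sensitivity count (cf. Boppana 1997).

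*Proof of the lower bound in Theorem 1(b).* For $i\in\{0,1\}$, let
$$D_i=\{d^i_1,\dots,d^i_m\},\qquad W_i=\{x^i_{j,e}\mid 0\le j\le m,\ e\in\{0,1\}\}.$$
Put $D=D_0\cup D_1$ and $W=W_0\cup W_1$. The formula $\varphi_i$ has the unit clauses $x^i_{0,0}$, $\neg x^i_{m,1}$, and $\neg x$ for $x\in W_{1-i}$. For all applicable $j$ and $e$, it also has the clauses
$$x^i_{j-1,e}\wedge\neg d^i_j\to x^i_{j,e},\qquad x^i_{j-1,e}\wedge d^i_j\to x^i_{j,1-e},\qquad\neg x^i_{j,0}\vee\neg x^i_{j,1}.$$
Write $J_i=J\cap D_i$. If $|J_i|$ is odd, $\varphi_i$ has no solution at $J$. Otherwise it has exactly one, which depends only on $J_i$.

The context $R=R(\varphi_0,\varphi_1)$ has size $O(m)$. Let $Q$ be a patch and $Q'=Q\cup R$. By Proposition 1, $T\cup J$ is an answer set of $Q'$ unless both $|J_0|$ and $|J_1|$ are even. Call these $4^{m-1}$ exceptional sets $J$ *even*.

Suppose that $J$ is even and $\langle T\cup J,T\cup J\rangle$ violates $r\in Q'$. Then $r$ mentions every data atom, since flipping an unmentioned one would give an answer set violating $r$. So each rule accounts for at most one such $J$. If $|Q'|\ge 4^{m-1}/2$, we are done. Otherwise, at least half of the even sets $J$ have a witness against $T\cup J$ in $Q'$.

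Choose one witness for each of them. It is also a witness in $R$, so Proposition 1 gives it a *type* $(i,G)$. There are at most $g=2^{|Y_0|+1}$ types. The witness has the form $J\cup Z$, where $Z\subsetneq T$ is determined by the type and $J_i$.

Put $\delta=1/(2g)$. Fix a most frequent type, and then a most frequent $J_i$ within that type. This fixes $Z$. For $L\subseteq D_{1-i}$, write
$$\iota(L)=\langle Z\cup J_i\cup L,\ T\cup J_i\cup L\rangle .$$
By our choices, there is a family $\mathcal E$ of at least $\delta2^{m-1}$ sets $L$ of even size with $\iota(L)\in\mathcal{HT}(Q')$.

If $|L|$ is odd, then $T\cup J_i\cup L$ is an answer set, so $\iota(L)$ violates some $r_L\in Q'$. Let $k_L$ be the number of atoms of $D_{1-i}$ in $r_L$. If a member of $\mathcal E$ differs from $L$ in just one atom, that atom occurs in $r_L$. Counting such pairs gives
$$\delta m2^{m-1}\le m|\mathcal E|\le\sum_{|L|\text{ odd}}k_L .$$
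A rule that mentions $k$ atoms of $D_{1-i}$ is violated by at most $2^{m-k}$ of the pairs $\iota(L)$. Separating the terms with $k_L\le\delta m/2$ from the others, we obtain
$$\delta m2^{m-1}\le\frac{\delta m}{2}\,2^{m-1}+m\,|Q'|\,2^{m-\delta m/2}.$$
Hence $|Q'|\ge(\delta/4)\,2^{\delta m/2}$. Since $\|R\|=O(m)$ and $m$ is arbitrary, the bound follows. ∎

## 6 Rewriting the Whole Program

An arbitrary rewriting can choose its own witnesses. In particular, it can use the presence of data atoms in a witness as memory. This defeats the parity argument.

**Example 2.** Place $x_1,\dots,x_m$ on a cycle. Take a constraint excluding the empty set, and for each $i$ the rule
$$x_i\leftarrow\mathit{not}\,\mathit{not}\,x_i,\ \mathit{not}\,x_1,\dots,\mathit{not}\,x_{i-1}.$$
For distinct $i,j,k$ in cyclic order, let $C_{ijk}$ consist of the atoms strictly inside the arcs from $x_i$ to $x_j$ and from $x_j$ to $x_k$. Add
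$$x_k\leftarrow x_i,\ \mathit{not}\,\mathit{not}\,x_j,\ \mathit{not}\,\mathit{not}\,x_k,\ \mathit{not}\,C_{ijk}.$$
Given a non-empty set $I$, these rules derive its first atom and then move around $I$ in steps of two. They reach all of $I$ exactly when $|I|$ is odd. So $O(m^3)$ rules express parity. (Shen and Zhao (2014) state an exponential lower bound for parity in such programs. The example contradicts that statement, and we do not use it.)

We will instead assemble witnesses against several small sets into a false witness against a larger set. This follows the method of *limits* for depth-three circuits (Håstad et al. 1995). Two tools make the witnesses fit together.

### 6.1 Stretching words

An *occurrence* of a word $\pi$ in a word $\Pi$ is a set of positions of $\Pi$, not necessarily consecutive, that spells $\pi$. A *factor* is a consecutive subword. Call $\pi$ *$c$-stretchable* if there is a longer word $\Pi$ in which every set of at most $c$ positions is contained in an occurrence of $\pi$.

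**Lemma 3.** *For every $c\ge1$, all sufficiently long binary words are $c$-stretchable.*

*Proof.* If $\Pi$ stretches $\pi$, then $\alpha\Pi\beta$ stretches $\alpha\pi\beta$. So the non-stretchable words are closed under taking factors. Suppose that there are infinitely many.

By König's lemma, the infinite words with only non-stretchable factors form a non-empty set, which is closed and shift-invariant. Every such set contains a uniformly recurrent word $\omega$ (Furstenberg 1981, Ch. 1). This means that for each $\lambda$ there is $\rho(\lambda)\ge\lambda$ such that every factor of $\omega$ of length $\rho(\lambda)$ has among its factors all factors of $\omega$ of length at most $\lambda$.

Put $h=c+2$, $\lambda_0=1$ and $\lambda_{j+1}=h\,\rho(1)\,\rho(h\lambda_j)$. Let $\pi$ be the prefix of $\omega$ of length $\lambda_h$. Let $\Pi$ be a prefix of $\omega$ that ends with $\pi$ and has length at least $(h\rho(1)+1)|\pi|$. We show that $\Pi$ stretches $\pi$, which is a contradiction.

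Choose at most $c$ positions of $\Pi$, and add its first and last position. There are fewer than $h$ distances between consecutive chosen positions. So for some $j<h$, none of them lies in $(\lambda_j,\lambda_{j+1}]$. Put $\mu=\rho(h\lambda_j)$, and note that $h\mu\le|\pi|$. Joining consecutive chosen positions at distance at most $\lambda_j$ into intervals gives
$$\Pi=u_1g_1u_2\cdots g_{t-1}u_t,\qquad t\le h.$$
The factors $u_k$ cover the chosen positions and have length at most $h\lambda_j\le\mu$. Each gap $g_k$ has length at least $\lambda_{j+1}\ge\rho(1)\mu$. The gaps have total length at least $h\rho(1)|\pi|$, so some gap $g_q$ has length at least $\rho(1)|\pi|$.

The word $\pi$ also begins with $u_1$ and ends with $u_t$. Working in $\pi$ from the left, find each of $u_2,\dots,u_q$ within the $\mu$ letters after its predecessor. Working from the right, find each of $u_{t-1},\dots,u_{q+1}$ within the $\mu$ letters before its successor. Together the two parts use at most $t\mu\le|\pi|$ letters, so they do not overlap. Thus
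$$\pi=u_1g'_1u_2\cdots g'_{t-1}u_t,\qquad |g'_k|\le\mu\ \text{ for }k\ne q.$$
Hence $|g_k|\ge\rho(1)|g'_k|$ for every $k$. Any $\rho(1)$ consecutive letters of $\omega$ include every letter that appears in $\omega$, so $g'_k$ has an occurrence in $g_k$. These occurrences and the factors $u_k$ form an occurrence of $\pi$ in $\Pi$ containing the chosen positions. ∎

### 6.2 Making witnesses uniform

A *coloured $\ell$-graph* has a finite, linearly ordered set of vertices and a family of $\ell$-element subsets, its *edges*. Each edge has one colour from a fixed finite set. A *copy* of one such graph in another is given by an injection that preserves order, edges, non-edges and colours.

**Lemma 4 (Nešetřil and Rödl 1977; Abramson and Harrington 1978).** *For every coloured $\ell$-graph $\mathfrak H_0$ and every $q$, there is a coloured $\ell$-graph $\mathfrak H$ with the following property. Whenever the edges of $\mathfrak H$ are labelled using $q$ labels, there is a copy of $\mathfrak H_0$ in which the label of an edge depends only on its colour.*

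This is the Ramsey theorem for finite ordered structures, applied once for each colour to the structure consisting of a single edge of that colour.

We also use the Sauer–Shelah lemma (Sauer 1972; Shelah 1972). A family of more than $\sum_{j<t}\binom Kj$ subsets of a $K$-element set *shatters* some $t$-element set. That is, every subset of the latter is its intersection with a member of the family.

### 6.3 The lower bound

*Proof of Theorem 1(c).* Fix $c\ge1$. For every $N$ we construct a context of size $O(N^2)$ all of whose rewritings have at least $N^{c+1}$ rules. The implied constant depends on $c$. Since $c$ is arbitrary and $\mathrm{rew}$ is non-decreasing, this suffices.

**Constants.** By Lemma 3, choose $\ell>c$ such that every $\pi\in\{0,1\}^\ell$ is $c$-stretchable, and fix a word $\Pi_\pi$ that stretches it. Let $t$ bound the number of occurrences of $\pi$ in $\Pi_\pi$, for all $\pi$. Put $e=|Y_0|+3$, and choose $K$ with
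$$2^{(K-e-\ell)/2}>\sum_{j<t}\binom Kj.\tag{2}$$
Take a set $W$ of $K$ work atoms, so that $|T|=K+e$. The colours are the pairs of subsets of $W$. We write $(S_0(y),S_1(y))$ for the colour of an edge $y$.

For each $\pi$, form the graph whose vertices are the positions of $\Pi_\pi$ and whose edges are the occurrences of $\pi$. Let $\mathfrak H_0$ be the disjoint union of all colourings of all these graphs, placed one after another. We call them its *blocks*. Let $\mathfrak H$ be given by Lemma 4 for $q=2^{K+e+\ell}$. None of this depends on $N$.

**The context.** For each vertex $v$ of $\mathfrak H$, take data atoms $d_{v,1},\dots,d_{v,N}$. For a set $z$ of vertices, let $\mathrm{Out}(z)$ be the disjunction of all $d_{v,\nu}$ with $v\notin z$.

Let $y_1,\dots,y_k$ be all the edges contained in $z$. Call $z$ *$i$-separated* if $z$ is not itself an edge and there are $x_1,\dots,x_k\in W$ with
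$$x_j\in S_i(y_{j'})\iff j\ne j'.$$
We allow $k=0$, so every set of fewer than $\ell$ vertices is $i$-separated.

For each $i$-separated $z$, fix such atoms, and fix vertices $v_j\in z\setminus y_j$. The formula $\varphi_i$ consists of the following clauses, for all these $z$:
$$\mathrm{Out}(z)\vee\neg d_{v_j,\nu}\vee x_j\quad(j\le k,\ \nu\le N),\qquad\qquad\mathrm{Out}(z)\vee\neg x_1\vee\dots\vee\neg x_k.$$
There are $O(N)$ clauses of length $O(N)$, so $R=R(\varphi_0,\varphi_1)$ has size $O(N^2)$.

Given a map $\sigma$ from the vertices to $\{1,\dots,N\}$, call $d_v=d_{v,\sigma(v)}$ the *selected* atom of $v$. Put $J(z)=\{d_v\mid v\in z\}$ and $I(z)=T\cup J(z)$. For every $\sigma$ and every rewriting $Q$, we claim:

- **(A)** If $z$ is $i$-separated for some $i$, then $I(z)\in\mathcal{AS}(Q)$.
- **(B)** If $y$ is an edge, then $I(y)\notin\mathcal{AS}(Q)$.

For (A), the clauses for $z$ force all of $x_1,\dots,x_k$ at $J(z)$, and also forbid their conjunction. So $\varphi_i$ has no solution, and Proposition 1(ii) applies.

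For (B), it suffices to show that $S_i(y)$ is a solution of $\varphi_i$ at $J(y)$, for both $i$. Consider the clauses for some $z$. If $y\not\subseteq z$, then $\mathrm{Out}(z)$ is true. Otherwise $y=y_j$ for some $j$. Then every $x_{j'}$ with $j'\neq j$ is true, every $d_{v_j,\nu}$ is false, and $x_j$ is false. So all clauses hold.

Now suppose that $Q$ is a rewriting with $|Q|<N^{c+1}$.

**Step 1: the rules that matter name few data atoms.** Say that $r$ *names* the data atoms in $B^+(r)\cup B^{--}(r)$. Choose $\sigma$ uniformly at random. If $r$ names more than $c$ atoms, the probability that all of them are selected is at most $N^{-(c+1)}$. By the union bound, we can fix $\sigma$ so that this happens for no rule of $Q$. Consequently, a rule of $Q$ violated by a pair $\langle X,I(z)\rangle$ names at most $c$ atoms, all in $J(z)$.

**Step 2: every edge has a witness.** Let $y$ be an edge, and suppose that $\langle I(y),I(y)\rangle$ violates $r\in Q$. Since $\ell>c$, there is $v\in y$ such that $r$ does not name $d_v$. Then $\langle I(y\setminus\{v\}),I(y\setminus\{v\})\rangle$ also violates $r$, contrary to (A).

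So $I(y)$ is a model of $Q$, and by (B) there is a witness $X_y$ against it. Label $y$ by $(X_y\cap T,\pi_y)$. Here $\pi_y\in\{0,1\}^\ell$ lists the vertices $v\in y$ in order, with letter $1$ exactly when $d_v\in X_y$. There are at most $q$ labels.

**Step 3: a separated block has equal labels.** Take a copy of $\mathfrak H_0$ in which labels depend only on colours. All $2^{2K}$ colours appear in it, so at least $2^{K-e-\ell}$ colours share one label $(Z,\pi)$. For some $i\in\{0,1\}$, these colours have at least $2^{(K-e-\ell)/2}$ different $i$-th components.

By (2), those components shatter a set $\{x_1,\dots,x_t\}\subseteq W$. Hence there are colours $\chi_1,\dots,\chi_t$, all with label $(Z,\pi)$, such that $x_j$ belongs to the $i$-th component of $\chi_{j'}$ exactly when $j\ne j'$.

In our copy, take the block built from $\Pi_\pi$ whose edges $y_1,\dots,y_k$ have colours $\chi_1,\dots,\chi_k$. Here $1\le k\le t$. Let $z$ be its vertex set. Copies preserve non-edges, so $z$ contains no other edge of $\mathfrak H$. Also $|z|>\ell$. Thus $z$ is $i$-separated, and $I(z)$ is an answer set of $Q$ by (A).

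**Step 4: the witnesses combine.** Put
$$X=Z\cup\{d_v\mid v\in z\text{ carries the letter }1\text{ in }\Pi_\pi\}.$$
Each edge $y\subseteq z$ spells $\pi$ and has label $(Z,\pi)$, so $X\cap I(y)=X_y$. In particular, $X\subsetneq I(z)$. As $I(z)$ is an answer set, $\langle X,I(z)\rangle$ violates some $r\in Q$.

By Step 1, $r$ names at most $c$ atoms. By the choice of $\Pi_\pi$, their vertices lie in one edge $y\subseteq z$. The other atoms of $B^+(r)\cup B^{--}(r)$ lie in $T$. Hence
$$B^+(r)\subseteq X\cap I(y)=X_y\qquad\text{and}\qquad B^{--}(r)\subseteq I(y).$$
Moreover, $H(r)$ is disjoint from $X_y\subseteq X$, and $B^-(r)$ is disjoint from $I(y)\subseteq I(z)$. So $\langle X_y,I(y)\rangle$ violates $r$, although $X_y$ is a witness. This contradiction completes the proof. ∎

For the program of Example 1, neither lower bound needs disjunction in the input.

**Proposition 2.** *For $\langle P_\star,\{p\}\rangle$, Theorem 1(b) and (c) remain true if contexts must be disjunction-free, while patches and rewritings remain arbitrary extended programs.*

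*Proof.* In both constructions, each clause has at most one positive work atom. Let $s_0=a$, $s_1=b$ and $T=W\cup\{a,b,w\}$. Omit the formulas $\gamma_i$ and the rule $s_0\vee s_1\leftarrow$. Delete $w$ from each head in (1) that contains another atom. The resulting context is disjunction-free.

The witnesses against $T\cup J$ that contain $s_i$ are the sets $J\cup S\cup\{s_i\}$ with $S$ a solution of $\varphi_i$. All other witnesses are disjoint from $\{a,b\}$. By Lemma 1 and Example 1, Proposition 1(ii) still holds. This is all that Section 6.3 needs, now with $e=3$.

For Section 5, also add $s_i\leftarrow x$ for $x\in W_i$. This preserves the witnesses containing $a$ or $b$, and leaves $J$ as the only other witness. Count it as a third type, with $i=0$ and $Z=\emptyset$. The proof then applies with $g=3$. ∎

By Example 1, it follows that programs without auxiliary atoms are not polynomially closed under taking the union of their collections of answer sets. This holds even for two disjunction-free programs that differ only in the choice of one fact.

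## 7 Richer Languages and Bounded Recursion

One might hope to shorten patches by using a richer language. Every language whose HT-models can be recognised in polynomial time translates into Boolean circuits with polynomial overhead. This covers arbitrary propositional theories, for instance.

So let $\Gamma$ be a circuit that reads a pair $\langle X,Y\rangle$ on finitely many atoms outside $V$. Define the answer sets of $\Gamma$ together with $R$ as before, using only the HT-models of $R$ that $\Gamma$ accepts. Call $\Gamma$ a *circuit patch* if these answer sets are $\mathcal{AS}(P\cup R)_{\parallel V}$.

**Theorem 2.** *Let $\langle P,V\rangle$ satisfy $\Omega$. All contexts have circuit patches of polynomial size if and only if $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

*Proof.* By Lemma 1, the condition $I\in\mathcal{AS}(P\cup R)_{\parallel V}$ is a disjunction of boundedly many coNP conditions on $(R,I)$. If $\mathrm{NP}\subseteq\mathrm{P/poly}$, it has polynomial-size circuits. Accept $\langle X,Y\rangle$ when $X$ and $Y$ agree on $U\cup\mathcal A(R)$ and their common restriction satisfies the condition. This is a circuit patch.

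For the converse, we adapt the tournament argument of Ko (1983). Let $|W|=m$. For each clause $C$ of at most three literals over $W$, take data atoms $d^0_C$ and $d^1_C$. Put $\varphi_i=\bigwedge_C(\neg d^i_C\vee C)$. A set $J$ now encodes two 3-CNFs, one on each side, and the solutions of $\varphi_i$ are the satisfying assignments of the formula on side $i$. Let $\Gamma$ be a circuit patch for $R(\varphi_0,\varphi_1)$ of size polynomial in $m$.

Let $\alpha$ be a 3-CNF with exactly one satisfying assignment $S\subseteq W$, and let $\beta$ be any 3-CNF over $W$. Say that $\alpha$ *certifies* $\beta$ if, for some $i$ and for the set $J$ encoding $\alpha$ on side $i$ and $\beta$ on the other side,

- $\Gamma$ rejects $\langle T\cup J,T\cup J\rangle$, or
- $\Gamma$ accepts $\langle J\cup S\cup G\cup\{s_i\},T\cup J\rangle$ for some $G\in\mathcal G_i$.

For fixed $\alpha$ and $S$, this is a polynomial-size test on $\beta$. If it succeeds, $T\cup J$ is not an answer set, so $\beta$ is satisfiable by Proposition 1.

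If $\alpha$ and $\beta$ are both uniquely satisfiable, then $T\cup J$ is not an answer set, so by Proposition 1(i) one of them certifies the other. This includes the case $\alpha=\beta$. By averaging, every non-empty family of uniquely satisfiable formulas has a member that certifies at least half of the family. There are $2^{O(m^3)}$ formulas, so repeated halving yields $O(m^3)$ formulas that together certify all uniquely satisfiable ones.

The disjunction of their tests is a polynomial-size circuit that accepts all uniquely satisfiable 3-CNFs and rejects all unsatisfiable ones. The randomised reduction of Valiant and Vazirani (1986), followed by a parsimonious translation to 3-CNF, preserves unsatisfiability and makes a satisfiable formula uniquely satisfiable with inverse polynomial probability. Repeating it and fixing the random bits gives polynomial-size circuits for satisfiability. ∎

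Restricting recursion does help. Draw an arc from each head atom of a rule $r\in R$ to each atom of $B^+(r)$. The *core* $C$ of $R$ consists of $U$ and all atoms on directed walks from $U$ to $U$. Let $R_C$ be the set of rules of $R$ with a head atom in $C$. The following construction is related to loop formulas (Lin and Zhao 2004).

**Theorem 3.** *Fix $\langle P,V\rangle$ and $\kappa$. Every context $R$ whose core $C$ has at most $\kappa$ atoms has a patch of size $O(\|R_C\|^{2^\kappa}+1)$ that depends only on $P$, $V$, $C$ and $R_C$. If $\Omega$ holds, no degree independent of $\kappa$ suffices, even for rewritings measured against $\|R\|$.*

*Proof.* Let $I$ be a model of $R$ disjoint from $V$, let $Y=I\cap U$, and let $\mathcal M\in\mathcal R^Y$. All witnesses below are against $I$ in $R$. We claim that no witness $X$ has $X\cap U\in\mathcal M$ if and only if both of the following hold:

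1. No witness contains $Y$.
2. No witness has the form $I\setminus E$ with $E\subseteq C$ and $Y\setminus E\in\mathcal M$.

Necessity follows from $Y\in\mathcal M$. For sufficiency, assume 1, and let $I\setminus E$ be a witness with $Y\setminus E\in\mathcal M$.

If a set $L$ is closed under arcs, then $\langle I\setminus(E\cap L),I\rangle\in\mathcal{HT}(R)$. Indeed, a rule violated by this pair has a head atom in $E\cap L$, because $I$ is a model. Its positive body then lies in $L$ and so avoids $E$. Hence $\langle I\setminus E,I\rangle$ would violate it too.

Let $L$ be the set of atoms reachable from $U$, including $U$. Both $L$ and $L\setminus C$ are closed under arcs. The latter is disjoint from $U$, so 1 gives $E\cap(L\setminus C)=\emptyset$. Condition 1 also gives $E\cap U\neq\emptyset$. Thus $I\setminus(E\cap L)$ is a witness that refutes 2. This proves the claim.

Condition 2 says that for each non-empty $E\subseteq I\cap C$ with $Y\setminus E\in\mathcal M$, some rule $r_E$ is violated by $\langle I\setminus E,I\rangle$. Such a rule belongs to $R_C$. Violation means that $B^+(r_E)\cap E=\emptyset$ and
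$$B^+(r_E)\cup B^{--}(r_E)\subseteq I,\qquad\bigl(B^-(r_E)\cup(H(r_E)\setminus E)\bigr)\cap I=\emptyset.\tag{3}$$

We build $Q$ as follows. Exclude by a constraint each value $Y$ of $I\cap U$ with $\mathcal R^Y=\emptyset$. Then consider each value of $I\cap C$, each $\mathcal M\in\mathcal R^Y$, and each choice of rules $r_E\in R_C$ with $B^+(r_E)\cap E=\emptyset$. Express that value and all the conditions (3) by one body, using only $\mathit{not}$ and $\mathit{not}\,\mathit{not}$. For each $u\in Y$, add a rule with this body and head $u$. There are fewer than $2^\kappa$ sets $E$, which gives the size bound.

Let $I$ be a model of $R$ that passes the constraints. If 2 holds for some $\mathcal M$, the new rules act at $I$ as the facts $Y$. Then $I\in\mathcal{AS}(Q\cup R)$ exactly when 1 holds, which agrees with Lemma 1. If 2 fails for every $\mathcal M$, no new rule applies and $R$ has a witness against $I$. Then $I$ belongs to neither $\mathcal{AS}(Q\cup R)$ nor $\mathcal{AS}(P\cup R)_{\parallel V}$. So $Q$ is a patch.

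Finally, data atoms have no outgoing arcs in the contexts of Section 6.3. Their cores therefore lie in $U\cup T$, whose size does not depend on $N$. These contexts have size $O(N^2)$ and require $N^{c+1}$ rules, which proves the last assertion. ∎

## 8 Concluding Remarks

Criterion $\Omega$ was introduced to decide whether one result of forgetting can serve all contexts. We have shown that it also decides whether each context can be served by its own extended program of polynomial size. When $\Omega$ holds, preserving answer sets has superpolynomial worst-case cost. The cost is exponential for $\mathsf F_{\sf M}$ and for every other answer-set-preserving operator that keeps the remaining rules. This gives a computational reason to choose $\mathsf F_{\sf SP}$ or $\mathsf F_{\sf R}$ when approximation is acceptable. When exact answer sets are needed and the core is small, Theorem 3 offers a local method, although its output need not be that of $\mathsf F_{\sf M}$.

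The true growth of $\mathrm{rew}(n)$ remains open, between our superpolynomial lower bound and the exponential upper bound. The lower bound also relies on the form of extended rules, and does not cover unrestricted rewritings with nested expressions or aggregates. Another open question is the best dependence of the degree on $\kappa$ in Theorem 3.
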